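# Branched Products of Relations and Uniform Openness of Multifunctions under Nonuniform Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform openness theorem of Chou and Penot requires a sequence of approximate solvability inclusions to hold at every point of the graph. We show that each point may violate finitely many of these inclusions (suitably enlarged), provided that the $n$th one holds over a net of the target space, that a branched product of relations converges, and that the target satisfies a completeness condition. Their theorem is the case in which the nets are the whole space. For complete metric domains the convergence of an explicit weighted series suffices. When the target is the Cantor set, this condition is also necessary and gives the best modulus. Finally, a closed multifunction from a complete metric space into $\mathbb R^N$ is uniformly open if it is approximately open at a linear rate at each point, with a fixed relative error $\theta<1$ and with constants majorized almost everywhere by a function in $L^p(\mathbb R^N)$, $p>N$.

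**Mathematics Subject Classification (2020):** 54C60, 49J53, 47H04, 54E15.

**Key words:** Approximate openness, metric regularity, multifunctions, nets, products of relations, quasi-uniform spaces.

Many open mapping theorems rest on one scheme: solve the equation approximately, correct the error, and sum the corrections. Chou and Penot [4, Theorem 2.2] gave this scheme a topological form. They consider a sequentially closed multifunction $F$ between quasi-uniform spaces and relations $R_n$, $S_n$ such that

$$S_n(y)\subset S_{n+1}\big(F(R_n(x))\big)\tag{1}$$

for all $n$ and all $(x,y)\in F$. They prove that $F$ is uniformly open if the $R_n$ are reflexive with a convergent product and the $S_n$, infinitely many of which are entourages, shrink to the identity. This covers results of Pták [17], Khanh [14], and Borwein and Zhuang [3].

The metric theory has since been localized and refined [1, 5, 11, 15]. Almost open multifunctions between nonmetrizable spaces are the subject of a separate line of work [6, 13, 16]. To our knowledge, all these criteria ask for a correction of controlled size at every point which the iteration may visit. This looks unavoidable, since an inexact step does not let one choose where it lands. The density theorem (see [12]) thins out the points aimed at, but not the points one starts from. Infinitesimal tests such as the Aubin criterion [7] let the step length vary, but keep a common bound on the rate.

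Our purpose is to remove this requirement. In Theorem 2.2 the $n$th inclusion is needed only for $y$ in a net, possibly a finite one. At any other point it is needed only from some rank on, and no bound on that rank is assumed. In exchange, the left side of (1) is enlarged according to the mesh of the net, the target has to be complete in a suitable sense, and the product of the $R_n$ is replaced by a branched product. All three changes disappear when the nets are the whole space, and the theorem of [4] is then recovered. Section 3 shows that on the Cantor set the branching cannot be avoided and our estimate is exact. In Section 4 the target is $\mathbb R^N$ and the rate is linear. There even the nets can be dispensed with, in favour of an integrability condition on the pointwise constants.

The proof of Theorem 2.2 combines the iteration of [4] with a selection of ever worse points at ever smaller scales, in the spirit of Hofer's lemma [10]. The proof in Section 4 borrows the category argument and the semicontinuous majorants of the Denjoy–Perron theory of integration, together with the averaging over segments used for Morrey's inequality.

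## 1. Branched Products of Relations

Multifunctions are identified with their graphs, and $\Delta_X$ is the diagonal of $X^2$. In a metric space, $U_r$ and $B_r$ denote the relations $d(x,x')<r$ and $d(x,x')\le r$. Thus $U_r(x)$ and $B_r(x)$ are the open and closed balls. We set $d(x,\emptyset)=\infty$.

A quasi-uniformity on $X$ is a filter of reflexive relations, called entourages, each of which contains $V\circ V$ for some entourage $V$. The sets $U(x)$, with $U$ an entourage, are the neighbourhoods of $x$. Limits need not be unique.

**1.1. DEFINITION** [4]. An *orbit* of a sequence $(R_k)_{k\ge n}$ of relations on a topological space is a sequence $(x_k)_{k\ge n}$ with $x_{k+1}\in R_k(x_k)$. The product $\prod_{k\ge n}R_k$ is *pointwise convergent* if all orbits converge. Its value at $x$ is then the set of all limits of orbits with $x_n=x$. In a quasi-uniform space, a pointwise convergent product $\prod_{k\ge0}R_k$ is *convergent* if each entourage contains $\prod_{k\ge n}R_k$ for all large $n$.

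For reflexive relations, pointwise convergence passes to the tails, since an orbit can be extended backwards by a constant.

By a *mesh* we mean a map $m:\mathbb N\to\mathbb N\cup\{\infty\}$ with $m(n)>n$ for all $n$. In the next definition the $n$th step may be preceded by a whole infinite run starting at rank $m(n)$, and the steps of that run have the same privilege.

**1.2. DEFINITION.** Let $(R_n)$ be reflexive relations on a quasi-uniform space. Their product is *$m$-convergent* if there are reflexive relations $Q_n$, called *detours*, such that $\prod_n(R_n\circ Q_n)$ is convergent and the *branched products*

$$P_n=\prod_{k\ge n}(R_k\circ Q_k)$$

satisfy $P_{m(n)}\subset Q_n$ whenever $m(n)<\infty$.

For $m\equiv\infty$, a convergent product is $m$-convergent with $Q_n=\Delta_X$.

In metric spaces there is a numerical test. Consider the directed graph on $\mathbb N$ having, for each $k$, an arrow from $k$ to $k+1$ and, if $m(k)<\infty$, a second arrow from $k$ to $m(k)$. Let $\nu(n,j)$ be the number of paths from $n$ to $j$, with $\nu(n,n)=1$. Given numbers $r_n\ge0$, put

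$$\omega_n=\sum_{j\ge n}\nu(n,j)\,r_j,\qquad \omega_\infty=0.\tag{2}$$

For $m\equiv\infty$ all the weights equal $1$. For $m(n)=n+2$ they are the Fibonacci numbers.

**1.3. PROPOSITION.** (a) *One has*

$$\omega_n=r_n+\omega_{m(n)}+\omega_{n+1}=\sum_{k\ge n}(r_k+\omega_{m(k)}).$$

*Either $\omega_n=\infty$ for all $n\in\mathbb N$, or all $\omega_n$ are finite and $\omega_n\to0$.*

(b) *If $a_n\ge0$, $a_\infty=0$ and $a_n\ge r_n+a_{m(n)}+a_{n+1}$ for all $n$, then $\omega_n\le a_n$.*

(c) *If $\omega_0<\infty$, then in any complete metric space the product of the $B_{r_n}$ is $m$-convergent, with $Q_n=B_{\omega_{m(n)}}$ and $P_n\subset B_{\omega_n}$.*

*Proof.* Let $\omega_n^J$ be the sum (2) restricted to $j<J$. Sorting the paths by their first arrow, we get

$$\omega^J_n=r_n+\omega^J_{m(n)}+\omega^J_{n+1}\quad(n<J),\qquad \omega_n^J=0\quad(J\le n\le\infty).\tag{3}$$

Downward induction gives $\omega^J_n=\sum_{n\le k<J}(r_k+\omega^J_{m(k)})$ and, under the assumption of (b), $\omega_n^J\le a_n$. Letting $J\to\infty$ yields (b) and the identities in (a). If one $\omega_n$ is finite, the later ones are tails of a convergent series, and the earlier ones are finite by the recursion. Assertion (c) follows from (a), because $B_{r_k}\circ Q_k\subset B_{r_k+\omega_{m(k)}}$. □

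Our iteration will sometimes change the point it aims at. The next notion controls the resulting drift in the target space.

**1.4. DEFINITION.** Let $(S_n)$ be relations on a topological space $Y$, and set $S_\infty=\Delta_Y$. Reflexive relations $(Z_n)$ *confine* $(S_n)$ for the mesh $m$ if $S_{m(n)}\subset Z_n$ for all $n$ and if, for each infinite sequence of integers $(n_i)$ with $m(n_i)\le n_{i+1}$, the product

$$\prod_{i\ge0}\big(S_{n_{i+1}}^{-1}\circ S_{m(n_i)}\big)$$

is pointwise convergent and contained in $Z_{n_0}$.

**1.5. PROPOSITION.** *The relations $Z_n$ confine the $S_n$ in each of the following cases:*

(a) *$m\equiv\infty$ and $Z_n=\Delta_Y$, with $Y$ and $(S_n)$ arbitrary;*

(b) *$Y$ is a complete metric space, $S_n=U_{t_n}$ and $Z_n=B_{4t_{m(n)}}$, where $(t_n)$ is positive and nonincreasing, $t_\infty=0$, and $t_{m(n)}\le t_n/2$;*

(c) *$Y=\{0,1\}^{\mathbb N}$, $S_n=\{(y,v):y(j)=v(j)\text{ for }j<n\}$ and $Z_n=S_{m(n)}$.*

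*Proof.* In case (a) there is no sequence $(n_i)$ to consider. In case (b), an orbit $(y_i)$ satisfies $d(y_i,y_{i+1})\le2t_{m(n_i)}$, and $t_{m(n_{i+1})}\le t_{n_{i+1}}/2\le t_{m(n_i)}/2$. Its length is therefore at most $4t_{m(n_0)}$. In case (c), $y_i$ and $y_{i+1}$ share their first $m(n_i)$ coordinates, and $m(n_i)$ increases to infinity. □

## 2. Openness Criteria with Exceptional Sets

**2.1. DEFINITION** [4]. A multifunction $F:X\rightrightarrows Y$ between quasi-uniform spaces is *uniformly open* if to each entourage $U$ of $X$ there corresponds an entourage $V$ of $Y$ with $V(y)\subset F(U(x))$ for all $(x,y)\in F$.

Here is our main result. The exceptional sets $E_n\subset X\times Y$ which appear in it are regarded as multifunctions.

**2.2. THEOREM.** *Let $F:X\rightrightarrows Y$ be a sequentially closed multifunction between quasi-uniform spaces and let $m$ be a mesh. Let $(R_n)$ be reflexive relations on $X$ whose product is $m$-convergent, with detours $Q_n$ and branched products $P_n$. Let $(S_n)$ be relations on $Y$ confined by $(Z_n)$. Denote by $E_n$ the set of $(x,y)\in F$ at which the inclusion*

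$$S_n\big(Z_n^{-1}(y)\big)\subset S_{n+1}\big(F(R_n(x))\big)\tag{4}$$

*fails. Assume that*

(a) *no point belongs to infinitely many $E_n$;*

(b) *$S_{m(n)}(y)\not\subset E_n(Q_n(x))$ for each $n$ and each $(x,y)\in E_n$;*

(c) *$y_n\to v$ whenever $v\in S_n(y_n)$ for all large $n$.*

*Then $S_n(y)\subset F(P_n(x))$ for all $n$ and all $(x,y)\in F$. If infinitely many $S_n$ are entourages, $F$ is uniformly open.*

Assumption (b) is satisfied as soon as (4) holds *over* a set $D_n\subset Y$ which meets every $S_{m(n)}(y)$. By this we mean that it holds at all $(x,y)\in F$ with $y\in D_n$.

Taking $m\equiv\infty$, $Q_n=\Delta_X$, $Z_n=\Delta_Y$ and $E_n=\emptyset$ gives [4, Theorem 2.2]. We have written (c) for tails of sequences, which is how it is used there.

*Proof.* Call $(n,x,y,v)$ a *defect* of rank $n$, with target $v$, if

$$(x,y)\in F,\qquad v\in S_n(y),\qquad v\notin F(P_n(x)).$$

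We must show that there is none. To any defect we attach a successor of higher rank, by examining the box $\Pi=Q_n(x)\times Z_n(y)$.

*Advance.* Suppose $\Pi$ contains a point $(x',y')$ of $F\setminus E_n$. Then $v\in S_n(Z_n^{-1}(y'))$, so (4) provides $(x'',y'')\in F$ with

$$x''\in R_n(x')\subset R_n(Q_n(x)),\qquad v\in S_{n+1}(y'').$$

Since $P_{n+1}(x'')\subset P_n(x)$, the quadruple $(n+1,x'',y'',v)$ is a defect. We take it as the successor.

*Switch.* Suppose instead that

$$F\cap\Pi\subset E_n.\tag{5}$$

In particular $(x,y)\in E_n$, and (b) gives $w\in S_{m(n)}(y)\setminus E_n(Q_n(x))$. As $w\in Z_n(y)$, it follows from (5) that $w\notin F(Q_n(x))$. Hence $w\ne y$, so $m(n)<\infty$. Since $P_{m(n)}\subset Q_n$, the quadruple $(m(n),x,y,w)$ is a defect. We take it as the successor.

Now assume that a defect exists, and form the sequence of its successors. For each $k$ not less than the initial rank, let $(x_k,y_k)$ be the point of $F$ occurring in the last defect of rank at most $k$. A switch does not move this point, and the relations $R_k\circ Q_k$ are reflexive. Thus $(x_k)$ is an orbit of $(R_k\circ Q_k)$. It has a limit $\bar x$, and $\bar x\in P_k(x_k)$ for every $k$.

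Suppose there are only finitely many switches. Then the defects are eventually $(k,x_k,y_k,v)$, $k\ge l$, with a fixed $v$. By (c), $y_k\to v$. Hence $v\in F(\bar x)\subset F(P_l(x_l))$, which is impossible for a defect.

So switches occur at infinitely many ranks $n_0<n_1<\cdots$, and $m(n_i)\le n_{i+1}$. The target chosen at rank $n_i$ is still the target at rank $n_{i+1}$. It therefore lies in

$$S_{m(n_i)}(y_{n_i})\cap S_{n_{i+1}}(y_{n_{i+1}}).$$

Consequently $(y_{n_i})$ is an orbit of the relations in Definition 1.4, and has a limit $\bar y$. Applying that definition to the tails of $(n_i)$, we get $\bar y\in Z_{n_i}(y_{n_i})$ for all $i$. Moreover $x_{m(n_i)}=x_{n_i}$, so

$$\bar x\in P_{m(n_i)}(x_{n_i})\subset Q_{n_i}(x_{n_i}).$$

Finally, $(\bar x,\bar y)\in F$ by sequential closedness. By (5), $(\bar x,\bar y)$ belongs to every $E_{n_i}$, contrary to (a).

For the last assertion, given an entourage $U$ of $X$, choose $n$ such that $P_n\subset U$ and $S_n$ is an entourage. □

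In the four corollaries below, **$X$ and $Y$ are complete metric spaces and $F:X\rightrightarrows Y$ has a closed graph.** An *$\varepsilon$-net* is a subset of $Y$ meeting every open ball of radius $\varepsilon$. The first corollary lets the constants, as well as the ranks, depend on the point.

**2.3. COROLLARY.** *Let $m$ and $(t_n)$ be as in Proposition 1.5(b), with $t_n\to0$, and put $s_n=t_n+4t_{m(n)}$. Let $r_n\ge0$ satisfy $\omega_0<\infty$. Suppose that the inclusion*

$$U_{s_n}(y)\subset U_{t_{n+1}}\big(F(B_{cr_n}(x))\big)$$

(i) *holds at each $(x,y)\in F$ for some $c=c(x,y)$ and all large $n$;*

(ii) *holds for each $n$, with $c=1$, over a $t_{m(n)}$-net (over $Y$ if $m(n)=\infty$).*

*Then $F$ is uniformly open, and $d(x,F^{-1}(v))\le\omega_k$ whenever $(x,y)\in F$ and $d(y,v)<t_k$.*

*Proof.* Fix $k$ and $\eta>0$. Since the series defining $\omega_k$ converges, there are $\lambda_j\ge1$ tending to infinity with $\sum_j\nu(k,j)\lambda_jr_j\le\omega_k+\eta$. By Proposition 1.3, the product of the relations $R_n=B_{\lambda_nr_n}$ is $m$-convergent, with $P_k\subset B_{\omega_k+\eta}$. Take $S_n$ and $Z_n$ from Proposition 1.5(b), so that $S_n(Z_n^{-1}(y))\subset U_{s_n}(y)$. Then (i), (ii) and $t_n\to0$ give assumptions (a), (b) and (c) of the theorem. It remains to let $\eta\to0$ and to recall that $\omega_k\to0$. □

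When the nets are dense sets, ordinary summability is enough, and the modulus is that of [4, Corollary 2.4].

**2.4. COROLLARY.** *Let $(t_n)$ decrease strictly to $0$, let $0\le\alpha_n<t_{n+1}$, and let $r_n\ge0$ be summable. Suppose that the inclusion*

$$U_{t_n}(y)\subset\operatorname{cl}B_{\alpha_n}\big(F(B_{r_n}(x))\big)$$

*holds at each point of $F$ for all large $n$, and holds for each $n$ over some dense set $D_n$. Then $F$ is uniformly open, and $d(x,F^{-1}(v))\le\sum_{n\ge k}r_n$ whenever $(x,y)\in F$ and $d(y,v)<t_k$.*

*Proof.* Choose $t_n'\in(t_{n+1},t_n)$ with $t'_{n+1}>\alpha_n$ for all $n$ and $t_k'>d(y,v)$. Given $\eta>0$, set $a_n=\sum_{j\ge n}r_j+2^{-n}\eta$. Take $m(n)>n$ finite and so large that

$$t'_{m(n)}\le t_n'/2,\qquad t_n'+4t'_{m(n)}\le t_n,\qquad a_{m(n)}\le2^{-n-1}\eta .$$

Proposition 1.3(b) gives $\omega_n\le a_n$. Apply Corollary 2.3 to $(t_n')$ and let $\eta\to0$. □

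For power rates the nets may be proportional to the scale.

**2.5. COROLLARY.** *Given $\theta\in(0,1)$ and $\gamma>0$, there are $\varepsilon\in(0,1)$ and $C>0$, depending only on $\theta$ and $\gamma$, with the following property. Let $c_0,\tau>0$, and suppose that the inclusion*

$$U_t(y)\subset U_{\theta t}\big(F(B_{ct^\gamma}(x))\big)$$

(i) *holds at each $(x,y)\in F$ for some $c=c(x,y)$ and all small $t>0$;*

(ii) *holds for each $t\in(0,\tau]$, with $c=c_0$, over an $\varepsilon t$-net.*

*Then $d(x,F^{-1}(v))\le Cc_0\,d(y,v)^\gamma$ whenever $(x,y)\in F$ and $d(y,v)<\theta\tau$.*

*Proof.* Fix $\sigma\in(\theta,1)$. Choose an integer $l$ so large that, with $\rho=1+4\sigma^l$,

$$\sigma^l\le1/2,\qquad\theta\rho\le\sigma,\qquad\sigma^\gamma+\sigma^{l\gamma}<1,$$

and put $\varepsilon=\sigma^l/\rho$. For $d(y,v)<t_0\le\theta\tau$, let $t_n=\sigma^nt_0$, $m(n)=n+l$ and $r_n=c_0(\rho t_n)^\gamma$. Then $s_n=\rho t_n\le\tau$, $\theta s_n\le t_{n+1}$ and $\varepsilon s_n=t_{m(n)}$. Proposition 1.3(b) gives $\omega_n\le r_n/(1-\sigma^\gamma-\sigma^{l\gamma})$. Apply Corollary 2.3 and let $t_0$ decrease to $d(y,v)$. □

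Nets can be produced by a measure. The resulting statement resembles the Morrey embedding for the Sobolev spaces of Hajłasz [9], but its hypothesis is one-sided and concerns approximate solutions only.

**2.6. COROLLARY.** *Let $a,N,p>0$, and let $\mu$ be a Borel measure on $Y$ with $\mu(U_t(y))\ge at^N$ for all $y$ and all $t\in(0,1]$. Let $\theta\in(0,1)$, $s>N/p$, and let $g\in L^p(\mu)$ be nonnegative and finite everywhere. Suppose that*

$$U_t(y)\subset U_{\theta t}\big(F(B_{g(y)t^s}(x))\big)$$

*for all $(x,y)\in F$ and $t\in(0,1]$. Then, for some $C'=C'(a,N,p,s,\theta)$,*

$$d(x,F^{-1}(v))\le C'\|g\|_p\,d(y,v)^{s-N/p}$$

*whenever $(x,y)\in F$ and $d(y,v)<\theta$.*

*Proof.* Use Corollary 2.5 with $\gamma=s-N/p$ and $\tau=1$. Condition (i) holds with $c=g(y)$. If $c_0>(a\varepsilon^N)^{-1/p}\|g\|_p$, Chebyshev's inequality shows that the set $\{g>c_0t^{-N/p}\}$ has measure less than $a(\varepsilon t)^N$. Its complement is therefore an $\varepsilon t$-net, which gives (ii). □

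## 3. Necessity of the Convergence Condition

Let $\Omega=\{0,1\}^{\mathbb N}$, with the relations $S_n$ of Proposition 1.5(c). Fix any mesh $m$ and any numbers $r_n\ge0$, and set

$$D_n=\{y\in\Omega:y(j)=0\text{ for all }j\ge m(n)\}.$$

This set has exactly one point in each class of $S_{m(n)}$. Call a closed multifunction $F$ from a complete metric space into $\Omega$ *admissible* if the inclusion

$$S_n(y)\subset S_{n+1}\big(F(B_{r_n}(x))\big)\tag{6}$$

holds at each point of $F$ for all large $n$, and holds over $D_n$ for each $n$.

**3.1. THEOREM.** (a) *If $\omega_0<\infty$, every admissible $F$ satisfies $S_n(y)\subset F(B_{\omega_n}(x))$ for all $n$ and all $(x,y)\in F$.*

(b) *There is an open, surjective, admissible $F:\mathbb R\rightrightarrows\Omega$ such that, for all $n$,*

$$\sup\{d(x,F^{-1}(v)):(x,y)\in F,\ v\in S_n(y)\}=\omega_n .$$

*Hence all admissible multifunctions are uniformly open if and only if $\sum_j\nu(0,j)r_j<\infty$.*

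*Proof.* With $Z_n=S_{m(n)}$ we have $S_n\circ Z_n^{-1}=S_n$. So (a) follows from Theorem 2.2 and Propositions 1.3 and 1.5.

For (b), fix $J\in\mathbb N$. Define functions on $\Omega$ by $\psi_n=0$ for $J\le n\le\infty$ and, for $n<J$,

$$\psi_n(y)=\begin{cases}\psi_{n+1}(y)&\text{if }y(n)=0,\\ \omega^J_{n+1}+r_n+\psi_{m(n)}(y)&\text{if }y(n)=1.\end{cases}$$

By downward induction, $\psi_n$ is nonnegative, depends only on the coordinates $y(j)$ with $n\le j<J$, and vanishes when these vanish. By (3), its maximum is $\omega^J_n$. By upward induction on $n$, on each class of $S_n$ one has $\psi_0=c+\psi_k$ for some constant $c$ and some $k\ge n$, possibly infinite.

We claim that for $y\in D_n$ and $v\in S_n(y)$ there is $y'\in S_{n+1}(v)$ with

$$\psi_0(y')\ge\psi_0(y)-r_n .$$

Write $\psi_0=c+\psi_k$ on $S_n(y)$. If $k>n$ or $n\ge J$, obtain $y'$ from $y$ by replacing $y(n)$ with $v(n)$. If $k=n<J$, then $\psi_{m(n)}(y)=0$, whence $\psi_0(y)\le c+\omega^J_{n+1}+r_n$. On each of the two halves of $S_n(y)$, the function $\psi_0$ takes a value at least $c+\omega^J_{n+1}$. This proves the claim.

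Now write $\psi^J$ for $\psi_0$. Put $a_0=0$, $a_{J+1}=a_J+2\omega_0^J+1$, and

$$F=\bigcup_{J\ge0}\{(a_J+u,y):y\in\Omega,\ 0\le u\le\psi^J(y)\}.$$

This is a locally finite union of compact sets, so $F$ is closed. At a point $(x,y)$ of the $J$th piece we have $S_J(y)\subset F(x)$. Thus $F$ is open, and (6) holds at that point for $n\ge J$. Surjectivity is clear. Over $D_n$, inclusion (6) follows from the claim, on replacing $u$ by $\min(u,\psi^J(y'))$. So $F$ is admissible.

Let $\mathbf 0$ be the zero sequence. Then $F^{-1}(\mathbf 0)=\{a_J:J\ge0\}$. On $S_n(\mathbf 0)$ the function $\psi^J$ coincides with $\psi_n$, so it takes the value $\omega_n^J$ at some $y\in S_n(\mathbf 0)$. The point $x=a_J+\omega^J_n$ satisfies $(x,y)\in F$. As $\omega_n^J\le\omega_0^J$, we have $d(x,F^{-1}(\mathbf 0))=\omega^J_n$. Letting $J\to\infty$ shows that the supremum is at least $\omega_n$. Equality and the final assertion follow from (a) and Proposition 1.3(a). □

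For example, take $m(n)=n+2$ and $r_n=q^n$ with $q>0$. Uniform openness is then guaranteed exactly when $q+q^2<1$, although $\sum r_n$ converges for every $q<1$.

**3.2. Remarks.** In these examples $X=\mathbb R$, $Y=\Omega$, $m$ is finite, and Theorem 2.2 is read with $R_n=Q_n=\Delta_X$.

(a) Assumption (a) of that theorem cannot be waived at a single point. If $\mathbf 1$ is the constant sequence, $F=(\{0\}\times\Omega)\cup\{(1,\mathbf 1)\}$ violates it only at $(1,\mathbf 1)$, satisfies (b), and is not open.

(b) Nor can it be waived along an infinite set $I$ of ranks, however sparse. Let $F=\{0\}\times\{y:y(j)=1\text{ for }j\in I\}$. Then $E_n=\emptyset$ for $n\notin I$, and the range of $F$ misses every $D_n$. This range has empty interior.

(c) Assumption (b) cannot be omitted. The multifunction of Theorem 3.1(b), built from any sequence with $\omega_0=\infty$, satisfies (a) and is not uniformly open.

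## 4. Pointwise Criteria with Integrable Constants

Corollary 2.6 still uses the same range of scales at all points. When the target is Euclidean and the rate is linear, purely infinitesimal assumptions suffice.

For functions, Sobolev regularity has been deduced from a finite and integrable pointwise Lipschitz constant by Balogh and Csörnyei [2], among others. The new difficulty here is that an inexact step cannot be kept on a chosen segment, and may always end in the set where the constants are large. We write $\int_{[y,v]}$ for integration along a segment with respect to length.

**4.1. THEOREM.** *Let $X$ be a complete metric space and let $F:X\rightrightarrows\mathbb R^N$ be closed. Let $0\le\theta<1$, $N<p<\infty$, and let $g\in L^p_{\rm loc}(\mathbb R^N)$ be nonnegative. Put*

$$\delta(x,y,v)=d\big(x,F^{-1}(B_{\theta|v-y|}(v))\big).$$

*Assume that*

(i) *for every $(x,y)\in F$, $\ \limsup_{v\to y}\delta(x,y,v)/|v-y|<\infty$;*

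(ii) *for almost every $y$, for all $x\in F^{-1}(y)$ and all unit vectors $e$,*

$$\liminf_{t\to0_+}\delta(x,y,y+te)/t\le g(y).$$

*Then there is $C=C(N,p,\theta)$ such that, for each $(x,y)\in F$,*

$$d(x,F^{-1}(v))\le C\,|v-y|^{1-N/p}\,\|g\|_{L^p(B_{3|v-y|}(y))}\quad\text{for all }v,\tag{7}$$

$$d(x,F^{-1}(v))\le\frac1{1-\theta}\int_{[y,v]}g\quad\text{for almost all }v.\tag{8}$$

*In particular $F$ is open, and it is onto unless it is empty. If $g\in L^p+L^\infty$, it is uniformly open.*

*Proof.* We take $g$ Borel. We may assume $\inf g>0$, since we can replace $g$ by $g+1/k$ and let $k\to\infty$ at the end. Set

$$\gamma=1-N/p,\qquad b(y,t)=t^\gamma\|g\|_{L^p(B_t(y))},\qquad G(z)=\sup_{0<t\le1}b(z,4t)/t .$$

The function $G$ is positive and lower semicontinuous, and $G^p$ is a multiple of a truncated maximal function of $g^p$. The Hardy–Littlewood maximal operator maps $L^1$ into weak $L^1$ [19, Chapter I], so $G\in L^q_{\rm loc}$ for all $q<p$. For $|z-y|\le t\le1$ we have $b(y,3t)\le b(z,4t)\le tG(z)$. Hence

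$$b(y,3t)\le\int_{[y,y+te]}G\qquad(0<t\le1,\ |e|=1).\tag{9}$$

For Borel $h\ge0$ and $q>N$, polar coordinates and Hölder's inequality give

$$\int_{B_t(y)}\Big(\int_{[y,w]}h\Big)dw\le\frac{t^N}N\int_{B_t(y)}\frac{h(z)\,dz}{|z-y|^{N-1}}\le C(N,q)\,t^{N+1-N/q}\|h\|_{L^q(B_t(y))}.\tag{10}$$

By Lebesgue's differentiation theorem, there is a Borel set $\Lambda$ of full measure at whose points $y$ condition (ii) holds, $g(y)$ is finite, and

$$\|g-g(y)\|_{L^p(B_t(y))}=o(t^{N/p})\qquad(t\to0).$$

For $y\in\Lambda$, the ratio $b(y,t)/t$ tends to $g(y)$ times a constant depending only on $N$ and $p$.

Call a point of $F$ *regular* if it has an open neighbourhood $V$ in $X\times\mathbb R^N$ such that, for some $K,\tau>0$,

$$d(x,F^{-1}(v))\le K\,b(y,3|v-y|)\quad\text{for }(x,y)\in F\cap V,\ |v-y|<\tau.\tag{11}$$

The regular points form a relatively open set $O\subset F$. For $\lambda>0$, say that $W\subset O$ *has slope* $\lambda$ if

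$$\liminf_{t\to0_+}d(x,F^{-1}(y+te))/t\le\lambda g(y)$$

for all $(x,y)\in W$ with $y\in\Lambda$ and all unit vectors $e$.

*Step 1: lifting segments.* Let $W\subset O$ have slope $\lambda$ and let $(x,y)\in F$. We show that almost every $w$ has the following property:

$$\text{if }\ c>\lambda\int_{[y,w]}g\ \text{ and }\ F\cap\big(U_c(x)\times[y,w]\big)\subset W,\ \text{ then }\ w\in F(U_c(x)).$$

Apply (10) to $g$, to $G$ and to the indicator function of $\mathbb R^N\setminus\Lambda$. For almost every $w\ne y$, the functions $g$ and $G$ are integrable on $[y,w]$, and almost every point of this segment lies in $\Lambda$. Fix such a $w$, and $c$ as above. Parametrize the segment by $y_s=y+se$, $0\le s\le\ell$, with $|e|=1$, and let $T$ be the null set $\{s:y_s\notin\Lambda\}$.

By the Vitali–Carathéodory theorem [18, Theorem 2.25], there is a lower semicontinuous $h\ge0$ on $[0,\ell]$ with $\int h<c$ and $h(s)>\lambda g(y_s)$ for $s\notin T$. Choose relatively open sets $I_j\supset T$, $j\ge1$, with $\sum_j\int_{I_j}G(y_s)\,ds<c-\int h$. Then

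$$\varphi(s)=\int_0^s\Big(h(u)+G(y_u)\sum_j1_{I_j}(u)\Big)du$$

is continuous and nondecreasing, and $\varphi(\ell)<c$.

As in the proof of Ekeland's principle, order the pairs $(x',s)$ with $y_s\in F(x')$ by

$$(x',s)\preceq(x'',s')\iff s\le s'\ \text{ and }\ d(x',x'')\le\varphi(s')-\varphi(s).$$

A chain is a Cauchy net, and its limit is an upper bound because $F$ is closed. So there is a maximal pair $(x',s)\succeq(x,0)$. We have $d(x,x')<c$, hence $(x',y_s)\in W$.

Suppose $s<\ell$. It suffices to find $t\in(0,\ell-s]$ with

$$d(x',F^{-1}(y_{s+t}))<\varphi(s+t)-\varphi(s),$$

for this contradicts maximality. If $s\notin T$, take $a$ with $\lambda g(y_s)<a<h(s)$. The left side is less than $at$ for arbitrarily small $t$, and the right side is at least $at$ for all small $t$. If $s\in T$, then (11) at the regular point $(x',y_s)$, together with (9), bounds the left side by $K\int_s^{s+t}G(y_u)\,du$ for small $t$. For small $t$ the interval $[s,s+t]$ lies in more than $K$ of the sets $I_j$, which gives the inequality again. Therefore $s=\ell$ and $w\in F(x')$.

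*Step 2: $O$ has slope $1/(1-\theta)$.* Let $V,K,\tau$ be as in (11) and put $W=F\cap V\subset O$. By (11), $W$ has some slope $\lambda$. We show that it then has slope $1+\theta\lambda$. Iterating and passing to the limit will prove the assertion.

Let $(x,y)\in W$ with $y\in\Lambda$, let $|e|=1$ and let $0<\eta<1$. By (ii), for arbitrarily small $t>0$ there is $(x',y')\in F$ such that, with $v=y+te$,

$$d(x,x')\le(g(y)+\eta)t,\qquad|y'-v|\le\theta t .$$

We have $B_{\eta t}(v)\subset B_{2t}(y')\subset B_{4t}(y)$. By (10), the mean of $\int_{[y',w]}|g-g(y)|$ over $w\in B_{\eta t}(v)$ is therefore $o(t)$. So for small $t$ the points $w\in B_{\eta t}(v)$ with

$$\int_{[y',w]}g<(\theta+2\eta)\,g(y)\,t$$

form a set of positive measure.

Put $c=\lambda(\theta+2\eta)g(y)t$. For small $t$ we have $U_c(x')\times B_{4t}(y)\subset V$ and $t<\tau$. Step 1 then gives one such $w$ and a point $x''\in U_c(x')$ with $(x'',w)\in W$. By (11),

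$$d(x'',F^{-1}(v))\le Kb(w,3\eta t)\le K\eta^\gamma b(y,5t).$$

Altogether, for arbitrarily small $t$,

$$d(x,F^{-1}(y+te))/t\le g(y)+\eta+\lambda(\theta+2\eta)g(y)+K\eta^\gamma b(y,5t)/t .$$

The ratio $b(y,5t)/t$ has a finite limit. Letting $t\to0$ and then $\eta\to0$ gives the slope $1+\theta\lambda$.

*Step 3: every point is regular.* Fix $\varepsilon\in(0,1)$, depending only on $\theta$, with $\theta(1+\varepsilon)<1$, and set

$$\sigma=\max\big(\theta(1+\varepsilon),\,1-\varepsilon/4\big)<1 .$$

Let $(x,y)\in F$, $v\ne y$ and $t=|v-y|$. The closed ball with centre $y+\frac\varepsilon2(v-y)$ and radius $\varepsilon t/4$ lies in $U_{\varepsilon t}(y)\cap B_{\sigma t}(v)$. By (10), there is $C_1=C_1(N,p,\theta)$ such that

$$\frac1{1-\theta}\int_{[y,w]}g<C_1b(y,t)$$

for all $w$ in a subset of that ball of positive measure. Consider the open box

$$\Pi=U_{C_1b(y,t)}(x)\times U_{\varepsilon t}(y).$$

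If $\Pi$ misses the closed set $\Sigma=F\setminus O$, Steps 1 and 2 yield $(x',y')\in F$ with

$$d(x,x')\le K_1b(y,t),\qquad|y'-v|\le\sigma t,\tag{12}$$

where $K_1=C_1$.

Suppose $\Sigma\ne\emptyset$. By (i), it is the union of the sets

$$\Sigma_j=\{(\xi,z)\in\Sigma:\delta(\xi,z,w)<j|w-z|\text{ whenever }0<|w-z|<1/j\}.$$

By Baire's theorem there are $j\ge1$ and an open set $V$ meeting $\Sigma$ such that $\Sigma_j\cap V$ is dense in $\Sigma\cap V$.

Assume that $\Pi\subset V$, that $t<1/(2j)$, and that $\Pi$ meets $\Sigma$. Then $\Pi$ contains a point $(\xi,z)\in\Sigma_j$, and $0<|v-z|<(1+\varepsilon)t<1/j$. Hence there is $(x',y')\in F$ with $d(\xi,x')<2jt$ and $|y'-v|\le\sigma t$. Since $\inf g>0$, the ratio $t/b(y,t)$ is bounded. Thus (12) holds in this case too, for a constant $K_1\ge C_1$ independent of $x,y,v$. In short, (12) is available whenever $\Pi\subset V$ and $t<1/(2j)$.

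Put $K=K_1/(1-\sigma^\gamma)$ and suppose that

$$t<1/(2j),\qquad B_{Kb(y,3t)}(x)\times B_{3t}(y)\subset V.\tag{13}$$

Iterate (12) from $(x,y)$, keeping $v$ fixed and stopping if $v$ is reached. The iterates $(x_i,y_i)$ satisfy $t_i:=|v-y_i|\le\sigma^it$ and $B_{t_i}(y_i)\subset B_{3t}(y)$, so

$$b(y_i,t_i)\le\sigma^{i\gamma}b(y,3t).$$

By induction all their boxes lie in the product set of (13), so the iteration can be continued. Completeness and closedness give $d(x,F^{-1}(v))\le Kb(y,3t)$. But (13) holds for all $(x,y)$ near a given point of $\Sigma\cap V$ and all $t$ below a fixed positive bound. That point is therefore regular, a contradiction.

Hence $O=F$. Now (12) holds with $K_1=C_1$ and without any restriction, and the same iteration gives (7). Steps 1 and 2 give (8). □

Ekeland [8] proved local surjectivity for continuous, Gâteaux differentiable maps between Banach spaces whose derivatives have uniformly bounded right inverses. For a finite-dimensional target, integrability can replace boundedness.

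**4.2. COROLLARY.** *Let $X$ be a Banach space and let $f:X\to\mathbb R^N$ be continuous and Gâteaux differentiable, with $f'(x)$ onto for every $x$. Let $g\in L^p_{\rm loc}(\mathbb R^N)$ be nonnegative, $N<p<\infty$. Suppose that for almost every $y$ and all $x\in f^{-1}(y)$, each unit vector can be written as $f'(x)u$ with $\|u\|\le g(y)$. Then $f$ is open and onto, and it satisfies (7).*

*Proof.* Take $\theta=1/2$. Choose unit vectors $e_1,\dots,e_k$ such that every unit vector is within $1/4$ of one of them. Given $x$, choose $u_i$ with $f'(x)u_i=e_i$. For small $t>0$ we have $|f(x+tu_i)-f(x)-te_i|\le t/4$ for all $i$. So the upper limit in (i) is at most $\max_i\|u_i\|$. Condition (ii) follows from the definition of the derivative. □

**4.3. Remark.** Condition (i) cannot be required over almost every $y$ only, as $F=\{(0,0)\}$ shows. For $N\ge2$ the exponent $p=N$ is not allowed. Indeed, let $\psi(y)=\log\log(3+1/|y|)$ and $F=\{(\psi(y),y):y\ne0\}$. This multifunction from $\mathbb R$ into $\mathbb R^N$ is closed, and it satisfies (i) and (ii) with $\theta=0$ and $g=|\nabla\psi|\in L^N(\mathbb R^N)$. Its range is $\mathbb R^N\setminus\{0\}$, so it is neither onto nor uniformly open.

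## References

1. Azé, D., Chou, C.C. and Penot, J.-P.: Subtraction theorems and approximate openness for multifunctions: topological and infinitesimal viewpoints, *J. Math. Anal. Appl.* **221** (1998), 33–58.
2. Balogh, Z.M. and Csörnyei, M.: Scaled-oscillation and regularity, *Proc. Amer. Math. Soc.* **134** (2006), 2667–2675.
3. Borwein, J.M. and Zhuang, D.M.: Verifiable necessary and sufficient conditions for openness and regularity of set-valued and single-valued maps, *J. Math. Anal. Appl.* **134** (1988), 441–459.
4. Chou, C.C. and Penot, J.-P.: Infinite products of relations, set-valued series and uniform openness of multifunctions, *Set-Valued Anal.* **3** (1995), 11–21.
5. Cibulka, R.: On almost regular mappings, arXiv:2307.07274 (2023).
6. Dektyarev, I.M.: The closed-graph theorem for ultracomplete spaces, *Dokl. Akad. Nauk SSSR* **157** (1964), 771–773.
7. Dontchev, A.L., Quincampoix, M. and Zlateva, N.: Aubin criterion for metric regularity, *J. Convex Anal.* **13** (2006), 281–297.
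8. Ekeland, I.: An inverse function theorem in Fréchet spaces, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **28** (2011), 91–105.
9. Hajłasz, P.: Sobolev spaces on an arbitrary metric space, *Potential Anal.* **5** (1996), 403–415.
10. Hofer, H. and Viterbo, C.: The Weinstein conjecture in the presence of holomorphic spheres, *Comm. Pure Appl. Math.* **45** (1992), 583–622.
11. Ioffe, A.D.: Nonlinear regularity models, *Math. Program.* **139** (2013), 223–242.
12. Ioffe, A.D.: Metric regularity. Theory and applications – a survey, arXiv:1505.07920 (2015).
13. Kelley, J.L.: *General Topology*, Van Nostrand, Princeton, 1955.
14. Khanh, P.Q.: An induction theorem and general open mapping theorems, *J. Math. Anal. Appl.* **118** (1986), 519–534.
15. Khanh, P.Q., Kruger, A.Y. and Thao, N.H.: An induction theorem and nonlinear regularity models, *SIAM J. Optim.* **25** (2015), 2561–2588.
16. Künzi, H.-P.A.: Preservation of completeness under mappings in asymmetric topology, *Appl. Gen. Topol.* **1** (2000), 99–114.
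17. Pták, V.: A theorem of the closed graph type, *Manuscripta Math.* **13** (1974), 109–130.
18. Rudin, W.: *Real and Complex Analysis*, 3rd edn, McGraw-Hill, New York, 1987.
19. Stein, E.M.: *Singular Integrals and Differentiability Properties of Functions*, Princeton Univ. Press, Princeton, 1970.
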